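# Bounding the spectral gap of a class of quantized quartic minimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quartic problem on the sphere with an $M$-matrix, which models a non-rotating Bose–Einstein condensate, is the mean-field limit of the repulsive Bose–Hubbard Hamiltonian. We study this Hamiltonian on the periodic grid with $n=L^d$ sites, for every dimension, every particle number $N$ and every coupling $U\in[0,\infty]$. We prove that an excitation with nonzero momentum costs at least the one-particle gap $4\sin^2(\pi/L)$, and that this constant is sharp. We then prove that the full spectral gap is at least $(nN)^{-C}$, where $C$ is an absolute constant. Thus the gap is never exponentially small, even at the superfluid–Mott transition. Imaginary-time and adiabatic evolution therefore reach the ground state in polynomial evolution time.

## 1. Introduction

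This paper concerns the two smallest eigenvalues of the $N$-boson Hamiltonian

$$
H=\sum_{x,y}b_{xy}\,a_x^*a_y+\frac U2\sum_x\nu_x(\nu_x-1),\qquad \nu_x=a_x^*a_x, \tag{1.1}
$$

where $U\ge0$ and $B=(b_{xy})$ is an irreducible symmetric $M$-matrix of order $n$. With $U=\alpha/(N-1)$, minimizing the energy per particle over product states gives

$$
\min_{\|w\|_2=1}\ \frac\alpha2\sum_xw_x^4+w^TBw. \tag{1.2}
$$

Huang, Yang and Yang [1] showed that the nonconvex problem (1.2) retains the Perron–Frobenius structure of $B$. Its smallest nonlinear eigenvalue is geometrically simple, and the positive eigenvector is the global minimizer. They deduced that standard iterations find the global optimum.

For (1.1), simplicity of the smallest eigenvalue is immediate. However, the matrix has exponentially large order, so whether the optimum can be reached depends on the size of the spectral gap. The approximation (1.2) does not settle this at fixed density and coupling, where the model is expected to undergo a superfluid–Mott transition [2]. Optical lattice experiments cross this transition by increasing $U$ slowly [3]. The sign pattern of $B$ matters here too: with the opposite sign of hopping, the ground energy problem on general graphs is QMA-complete [4].

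The gap of interacting bosons is understood in special regimes. These include the mean-field and Gross–Pitaevskii limits of the continuum gas [5, 6], the Mott phase at small hopping [7], and the hard-core chain [8]. For the exclusion process, the solution of Aldous' conjecture [9] identifies the many-particle gap with the one-particle gap; see [10] for recent extensions. Those results concern Markov generators, whereas the ground state of (1.1) is not explicit. Wong, Bravyi, Gosset and Liu [11] proved a Perron–Frobenius theorem for Lee–Yang operators and conjectured a gap bound for a related spin model. Becker, Rouzé and Salzmann [12] study the preparation of thermal Bose–Hubbard states. For $d\ge2$ and general density and coupling, the only earlier lower bounds on the gap of (1.1) that we know of are exponentially small.

We prove two results for the grid Laplacian on $\mathbb Z_L^d$, $L\ge3$. Both hold at every density and coupling.

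* Every eigenstate with excitation energy below $4\sin^2(\pi/L)$ is translation invariant (Theorem 3.2). This also holds for translations along a ring with an arbitrary transverse trap.
* The full spectral gap is at least $(nN)^{-C}$, with an absolute constant $C$ (Theorem 4.4).

For the first result we exhibit further bases in which $H$ has the sign pattern of an $M$-matrix. The sum and difference variables are those of Ginibre [13] and of Messager and Miracle-Solé [14]. In these bases a current dominates a density difference, and the continuity equation gives the bound.

For the second result we must also control translation invariant excitations. We maximize a ratio of ground state overlaps over a class of stable polynomials, using closure properties from Borcea, Brändén and Liggett [15]. The optimality conditions of this auxiliary problem turn out to be incompatible with a small gap.

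Section 2 fixes notation. Section 3 treats the eigenvalue problems associated with reflections. Section 4 proves the gap bound and the convergence results. Section 5 gives examples, and Section 6 concludes.

## 2. Preliminary

Let $V$ be the index set of $B$. The $N$-particle space $\mathcal P_N$ consists of the real homogeneous polynomials of degree $N$ in $z=(z_x)_{x\in V}$. The monomials $z^k/\sqrt{k!}$ form an orthonormal basis, and $\|\cdot\|_2$ is the corresponding norm. The operator $a_x^*$ is multiplication by $z_x$, and its adjoint is $a_x=\partial/\partial z_x$.

For $U=\infty$ and $N\le n$, we replace $\mathcal P_N$ by its subspace of multi-affine polynomials and drop the interaction term. Each operator $a_x^*a_y$ is then followed by the orthogonal projection $\Pi$ onto that subspace.

In the monomial basis, $H$ is irreducible and has nonpositive off-diagonal entries. Its smallest eigenvalue $E_N\ge0$ on $\mathcal P_N$ is therefore simple. The normalized eigenvector $\Psi_N$ has positive coefficients, and it is fixed by every permutation of $V$ that preserves $B$. For $N\le n$, the variational principle and compactness give $E_N(U)\to E_N(\infty)$ as $U\to\infty$.

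Let $g_N$ be the difference between the two smallest eigenvalues of $H$ on $\mathcal P_N$. For a sequence $f=(f_M)$ and fixed $N\geq1$, put

$$
\Delta f=f_{N+1}+f_{N-1}-2f_N,\qquad G_N=\Delta E .
$$

Let $B_L$ be the Laplacian of the cycle $\mathbb Z_L$, $L\ge3$. Its smallest nonzero eigenvalue is

$$
\gamma=4\sin^2(\pi/L)\ge16/L^2 .
$$

**Remark 2.1.** Let $U=\alpha/(N-1)$, and let $f^*$ be the optimal value of (1.2). The trial vectors $(w\cdot z)^N$ give $E_N/N\le f^*$. Conversely, $X_{xy}=\langle\Psi_N,a_x^*a_y\Psi_N\rangle/N$ is feasible for the semidefinite relaxation of (1.2), which is tight [1]. Jensen's inequality then gives $E_N/N\ge f^*-\alpha/(2(N-1))$.

**Definition 2.2.** A polynomial is *stable* if it does not vanish when all its variables have positive imaginary part.

We use the following known facts; see [15].

* **(F1)** A coefficientwise limit of stable polynomials of bounded degree is stable or zero. The same is true after fixing a variable at a real value. Both statements follow from Hurwitz's theorem.
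* **(F2)** Suppose the degree in a variable $\zeta$ is at most $D$. Replacing each $\zeta^k$ by $\binom Dk^{-1}e_k(\zeta_1,\dots,\zeta_D)$, where $e_k$ is the elementary symmetric polynomial, preserves stability (Grace–Walsh–Szegő). This operation is called polarization. Identifying variables also preserves stability.
* **(F3)** If $P$ is multi-affine and stable, $\tau$ transposes two variables, and $0\le s\le1$, then $(1-s)P+s\tau P$ is stable [15, Theorem 4.20].

## 3. Reflected eigenvalue problems and low-lying states

Let $\theta$ be an involution of $V$ that preserves $B$, with fixed set $V_0$. We call $\theta$ a *fold* if there is a partition $V=V_+\cup V_0\cup\theta V_+$ such that

* $V_+$ is nonempty, and both $V_+$ and $V_+\cup V_0$ are connected in the graph of $B$;
* $b_{x,\theta y}=0$ for distinct $x,y\in V_+$.

Given a fold, make the orthogonal change of variables

$$
p_x=\frac{z_x+z_{\theta x}}{\sqrt2},\quad q_x=\frac{z_x-z_{\theta x}}{\sqrt2}\quad(x\in V_+),\qquad p_x=z_x\quad(x\in V_0).
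$$

The *folded basis* is the orthogonal basis

$$
(-1)^{\lfloor|l|/2\rfloor}\,p^kq^l,\qquad |l|=\sum_xl_x .
$$

A basis element is even or odd under $\theta$ according to the parity of $|l|$.

**Lemma 3.1.** *Let $B$ be symmetric with nonpositive off-diagonal entries, let $\theta$ be a fold, and let $0<U<\infty$ and $N\ge1$. On each of the even and odd subspaces of $\mathcal P_N$, the smallest eigenvalue of $H$ is simple. Its eigenvector can be chosen with strictly positive coefficients in the folded basis of that subspace.*

*Proof.* Since $B$ commutes with $\theta$, it splits into a block acting on the $p$ variables and a block acting on the $q$ variables. By the definition of a fold, both blocks are irreducible and have nonpositive off-diagonal entries. The corresponding terms of $H$ preserve $|l|$, so their off-diagonal entries in the folded basis are nonpositive.

The interaction on $V_0$ is diagonal. For $x\in V_+$, omitting the index $x$ on the right,

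$$
\nu_x(\nu_x-1)+\nu_{\theta x}(\nu_{\theta x}-1)
=\tfrac12(p^2+q^2)(\partial_p^2+\partial_q^2)+2pq\,\partial_p\partial_q .
$$

The off-diagonal part is $\frac12(p^2\partial_q^2+q^2\partial_p^2)$. It changes $|l|$ by two, so its entries in the folded basis are also nonpositive.

The hopping terms connect all basis elements with the same $|l|$. The interaction connects the levels $|l|$ and $|l|-2$. Hence $H$ is irreducible on each parity subspace, and the Perron–Frobenius theorem applies. ∎

When $B$ is irreducible, the positive even eigenvector is $\Psi_N$. Its sign is determined by setting $q=0$. Let $\Phi$ be the positive odd eigenvector.

On an even basis element, raising $|l|$ by one keeps the sign $(-1)^{\lfloor|l|/2\rfloor}$, while lowering $|l|$ by one reverses it. Therefore, for $x\in V_+$,

$$
\langle\Phi,q_x\Psi_{N-1}\rangle>0,\qquad
\langle\Phi,q_x\partial_{p_x}\Psi_N\rangle>0,\qquad
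\langle\Phi,p_x\partial_{q_x}\Psi_N\rangle\le0. \tag{3.1}
$$

These three signs yield the sharp bound.

**Theorem 3.2.** *Let $B=B_L\otimes I+I\otimes B'$, where $B'$ is any irreducible symmetric $M$-matrix or the $1\times1$ zero matrix. Let $U\in[0,\infty]$ and $N\ge1$, with $N\le n$ if $U=\infty$. Suppose that $Q\in\mathcal P_N$ is orthogonal to all polynomials invariant under the dihedral group of $\mathbb Z_L$. Then*

$$
\langle Q,HQ\rangle\ge(E_N+\gamma)\|Q\|_2^2 .
$$

*Proof.* The inequality passes to the limits $U\to0$ and $U\to\infty$, so assume $0<U<\infty$. Write sites as $(j,y)$ with $j\in\mathbb Z_L$. Let $S$ be the shift $j\mapsto j+1$, acting on polynomials. For $c\in\{0,1\}$, the reflection $\theta_c:j\mapsto c-j$ is a fold, with

$$
V_+=\{(j,y):1\le j<(L+c)/2\}.
$$

Let $\Phi_c$ be its positive odd eigenvector, with eigenvalue $E_N+\omega_c$. Since $E_N$ is simple, $\omega_c>0$.

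**1.** We show that $\omega_1\ge\gamma$. The operator $2-S-S^{-1}$ commutes with $H$ and $\theta_1$. By simplicity,

$$
(2-S-S^{-1})\Phi_1=\sigma\Phi_1,\qquad \sigma=4\sin^2(\pi k/L)\ \text{ for some }k .
$$

If $\sigma=0$, then $S\Phi_1=\Phi_1$, and $\langle\Phi_1,z_{(j,y)}\Psi_{N-1}\rangle$ is independent of $j$. This contradicts the first inequality in (3.1). Hence $\sigma\ge\gamma$.

Define

$$
R_j=\sum_y\nu_{(j,y)},\qquad
J_j=\sum_y\bigl(a^*_{(j+1,y)}a_{(j,y)}-a^*_{(j,y)}a_{(j+1,y)}\bigr).
$$

The continuity equation is $[H,R_j]=J_{j-1}-J_j$. Thus $[H,R_1-R_0]=2J_0-J_1-J_{-1}$. Since $J_{\pm1}=S^{\pm1}J_0S^{\mp1}$ and $S\Psi_N=\Psi_N$, we obtain

$$
\omega_1\langle\Phi_1,(R_1-R_0)\Psi_N\rangle=\sigma\langle\Phi_1,J_0\Psi_N\rangle. \tag{3.2}
$$

In the variables of the fold $\theta_1$, let $A=\sum_yq_{(1,y)}\partial_{p_{(1,y)}}$. Then $R_1-R_0=A+A^*$ and $J_0=A-A^*$. By (3.1),

$$
\beta_+:=\langle\Phi_1,A\Psi_N\rangle>0,\qquad \beta_-:=-\langle\Phi_1,A^*\Psi_N\rangle\ge0 .
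$$

Equation (3.2) reads $\omega_1(\beta_+-\beta_-)=\sigma(\beta_++\beta_-)$. It follows that $\omega_1\ge\sigma\ge\gamma$.

**2.** We show that $\omega_0\ge\omega_1$. Since $\theta_1=S\theta_0$, the vector

$$
\Phi_0-\theta_1\Phi_0=\Phi_0+S\Phi_0
$$

is $\theta_1$-odd. It lies in the eigenspace of $E_N+\omega_0$. Its inner product with $z_{(1,y)}\Psi_{N-1}$ is

$$
\langle\Phi_0,z_{(1,y)}\Psi_{N-1}\rangle+\langle\Phi_0,z_{(0,y)}\Psi_{N-1}\rangle .
$$

The first term is positive by (3.1), and the second vanishes by parity. So the vector is nonzero, and $\omega_0\ge\omega_1$.

**3.** By Steps 1 and 2, an eigenvector with eigenvalue below $E_N+\gamma$ has zero odd part for both $\theta_0$ and $\theta_1$. These reflections generate the dihedral group. Hence $Q$ is orthogonal to all such eigenvectors. ∎

Theorem 3.2 says nothing about invariant excitations. To reach them we use the following auxiliary comparison, which is a duplication argument in the manner of [13].

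**Lemma 3.3.** *Let $B$ be an irreducible symmetric $M$-matrix, $0<U\le\infty$ and $N\ge1$, with $N<n$ if $U=\infty$. Then $g_N\ge G_N$.*

*Proof.* First let $U<\infty$. Take two disjoint copies of the system, with variables $z,z'$ and total degree $2N$. Exchanging the copies is a fold. Let $\Xi$ be the positive odd eigenvector of Lemma 3.1, with eigenvalue $e$.

For any site $x$, the polynomial

$$
z_x^{N+1}z_x'^{\,N-1}-z_x^{N-1}z_x'^{\,N+1}=2p_xq_x\Bigl(\frac{p_x^2-q_x^2}2\Bigr)^{N-1}
$$

has nonnegative coefficients in the folded basis. It is therefore not orthogonal to $\Xi$. The doubled Hamiltonian preserves the degree in each copy, so $e\ge E_{N+1}+E_{N-1}$.

If $\Phi$ is a second eigenvector on $\mathcal P_N$, then $\Psi_N(z)\Phi(z')-\Phi(z)\Psi_N(z')$ is odd and has eigenvalue $2E_N+g_N$. Thus $2E_N+g_N\ge e$, as required.

For $U=\infty$, the ground energies are limits of those at finite $U$. By the min–max principle, the second eigenvalue is at least its value at any finite $U$. The inequality follows. ∎

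## 4. The spectral gap and convergence to the ground state

In this section, $B$ is the graph Laplacian of $V=\mathbb Z_L^d$, so $n=L^d$. We write $x\sim y$ for neighboring sites. Applying Theorem 3.2 in each direction shows that

$$
\text{every eigenvector on }\mathcal P_M\text{ with eigenvalue below }E_M+\gamma\text{ is translation invariant.} \tag{4.1}
$$

### 4.1. An auxiliary maximization problem

Fix $0<U\le\infty$ and $N\ge1$, with $N<n$ if $U=\infty$. The index $M$ ranges over $\{N-1,N,N+1\}$. Put $D=N+1$ if $U<\infty$, and $D=1$ if $U=\infty$. Thus $D$ bounds the degree in each variable $z_x$.

Let $\mathcal S$ be the set of stable polynomials

$$
P(z,u)=P_{N+1}(z)+uP_N(z)+u^2P_{N-1}(z)
$$

in which each $P_M\in\mathcal P_M$ is nonzero and has nonnegative coefficients. This set contains $z_{x_1}\cdots z_{x_{N-1}}(z_{x_N}+u)(z_{x_{N+1}}+u)$, where the sites are taken distinct if $U=\infty$. Define

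$$
F(P)=\frac{\langle\Psi_{N+1},P_{N+1}\rangle\langle\Psi_{N-1},P_{N-1}\rangle}{\langle\Psi_N,P_N\rangle^2},
\qquad F^*=\sup_{P\in\mathcal S}F(P).
$$

A degree-preserving operator in the $z$ variables is *admissible* if it maps $\mathcal S$ into $\mathcal S$.

**Lemma 4.1.** *We have $0<F^*<\infty$. Moreover, the following operators are admissible:*

1. *$A+\nu_x$ for $A>0$, and $A-\nu_x$ for $A>D$;*
2. *$\exp\bigl(\sum_{x\ne y}t_{xy}a_x^*a_y+\sum_xv_x\nu_x-\sum_xr_x\nu_x^2\bigr)$ for $t_{xy},r_x\ge0$ and real $v_x$;*
3. *$I+sK_{xy}$ for $x\ne y$ and $0\le s\le D^{-2}$, where*

$$
K_{xy}=a_x^*a_y(D-\nu_x)+a_y^*a_x(D-\nu_y)-D(\nu_x+\nu_y)+2\nu_x\nu_y .
$$

*Proof.* By (F1), the real quadratic $P(\mathbf 1,u)$ has real roots. Hence

$$
4P_{N+1}(\mathbf 1)P_{N-1}(\mathbf 1)\le P_N(\mathbf 1)^2.
$$

Since $\Psi_M$ has positive coefficients, $\langle\Psi_M,P_M\rangle/P_M(\mathbf 1)$ lies between two positive constants independent of $P$. Thus $0<F^*<\infty$.

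**1.** These operators multiply each coefficient by a positive number, so only stability needs checking. Fix all variables except $\zeta=z_x$ in the upper half-plane. The resulting polynomial $f(\zeta)$ has degree $k\le D$, and its roots $r_i$ lie in the closed lower half-plane. For $\operatorname{Im}\zeta>0$,

$$
\frac{Af+\zeta f'}{\zeta f}=\frac A\zeta+\sum_i\frac1{\zeta-r_i},\qquad
\frac{\zeta(Af-\zeta f')}{f}=(A-k)\zeta+\sum_{r_i\ne0}\Bigl(\frac1\zeta-\frac1{r_i}\Bigr)^{-1}.
$$

The first expression has negative imaginary part when $A>0$. The second has positive imaginary part when $A>D$. Neither vanishes.

**2.** The operator $e^{v\nu_x}$ rescales $z_x$ by a positive factor. The operator

$$
e^{-r\nu_x^2}=\lim_{m\to\infty}(1-r\nu_x^2/m)^m
$$

is admissible by part 1 and (F1). For finite $U$, the operator $e^{ta_x^*a_y}$ is the substitution $z_y\mapsto z_y+tz_x$, which is admissible.

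For $U=\infty$, this substitution is followed by $\Pi=\lim_{r\to\infty}e^{-r\sum_x\nu_x(\nu_x-1)}$. The preceding arguments, with degree bound two, show that the result is stable or zero. Each of its components is nonzero, since no coefficient of $P$ decreases.

The general case follows from the Lie product formula, (F1), and the invertibility of an exponential.

**3.** Polarize all variables, using $D$ copies of each $z$ variable. Apply (F3), with parameter $sD^2$, to one copy of $z_x$ and one copy of $z_y$. Then identify the copies again.

On $z_x^kz_y^l$, this procedure moves a particle from $x$ to $y$ with weight $sk(D-l)$, and from $y$ to $x$ with weight $sl(D-k)$. The remaining weight stays on $z_x^kz_y^l$. This is exactly $I+sK_{xy}$. It preserves stability, nonnegativity, and the coefficient sum of each $P_M$. ∎

We also need a crude lower bound on the coordinates of $\Psi_M$. Put $h=2d(N+1)+U(N+1)^2$, omitting the last term if $U=\infty$. This bounds the diagonal entries of $H$ on the three spaces $\mathcal P_M$.

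**Lemma 4.2.** *Every coordinate of $\Psi_M$ in the orthonormal monomial basis is at least $\psi:=(nh^n)^{-(N+1)}$.*

*Proof.* The nonzero off-diagonal entries of $H$ are at most $-1$, and $E_M\ge0$. By the eigenvalue equation, coordinates related by one hop have ratio at most $h$.

Any two configurations are connected by at most $Mn$ hops. Indeed, one particle can be transferred between two sites in at most $n$ hops, shifting the particles along a path if $U=\infty$. Finally, the dimension is at most $n^M$, so some coordinate is at least $n^{-M/2}$. ∎

### 4.2. Strict convexity of the ground energy

Put $\Lambda=nN\max\{U,1/U\}$ if $U<\infty$, and $\Lambda=nN$ if $U=\infty$. Note that $\Lambda\ge3$.

**Theorem 4.3.** *There is an absolute constant $C$ such that $G_N\ge\Lambda^{-C}$.*

*Proof.* For $b\geq0$, we write $a\lesssim b$ if $a\le\Lambda^cb$ with an absolute constant $c$. We write $O(b)$ for a quantity whose modulus or norm is $\lesssim b$.

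Let $\delta=\Lambda^{-C_1}$, where $C_1$ is a large absolute constant to be chosen at the end. None of the implicit constants will depend on $C_1$. Set

$$
T=1+\frac1\gamma\log\frac{N+1}{\psi\delta}.
$$

For fixed $C_1$, the number $T$ is bounded by a fixed power of $\Lambda$. It therefore suffices to prove $G_NT\ge\delta$. Suppose instead that $G_NT<\delta$.

**1. An almost optimal point with almost uniform density.** Choose $P^0\in\mathcal S$ with $F(P^0)\ge e^{G_NT-\delta}F^*$, and put $P=e^{-TH}P^0$. By Lemma 4.1, $P\in\mathcal S$. Moreover,

$$
F(P)=e^{-G_NT}F(P^0)\ge e^{-\delta}F^*.
$$

For a degree-preserving operator $X$, define

$$
\langle X\rangle_M=\frac{\langle\Psi_M,XP_M\rangle}{\langle\Psi_M,P_M\rangle}.
$$

Almost optimality means that

$$
\Delta\log\langle X\rangle\le\delta\qquad\text{whenever }XP\in\mathcal S. \tag{4.2}
$$

Let $\hat H$ equal $H-E_M$ on $\mathcal P_M$. The vector $(\nu_x-M/n)\Psi_M$ has zero average over translations, so it is orthogonal to every translation invariant vector. By (4.1), $e^{-T\hat H}$ multiplies its norm by at most $e^{-\gamma T}$. Lemma 4.2 gives $\langle\Psi_M,P_M^0\rangle\ge\psi\|P_M^0\|_2$. Hence

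$$
|\langle\nu_x\rangle_M-M/n|\le(N+1)\psi^{-1}e^{-\gamma T}\le\delta. \tag{4.3}
$$

To control remainders, give $\mathcal P_M$ the weighted $\ell^1$ norm

$$
\Bigl\|\sum_kc_kz^k\Bigr\|=\sum_k|c_k|\,\langle\Psi_M,z^k\rangle .
$$

Let $\|X\|$ be the largest of the three induced operator norms. Since $P_M$ has nonnegative coefficients, $|\langle X\rangle_M|\le\|X\|$. Clearly $\|\nu_x\|\le D$. Summing over ordered neighbor pairs, the eigenvalue equation gives

$$
\sum_{x\sim y}\langle\Psi_M,a_x^*a_yz^k\rangle\le h\langle\Psi_M,z^k\rangle .
$$

Thus $\|a_x^*a_y\|\le h$ for $x\sim y$, and $\|\hat H\|\le2h$. All these norms are $\lesssim1$.

**2. First-order conditions.** Let $Z$ be one of the operators $\nu_x$, $\nu_x^2$, or $a_x^*a_y$ with $x\sim y$. Let $Y$ be admissible, with $\|Y\|\le1$ and $\langle Y\rangle_M\ge1/2$. We claim that, for $X=YZ$ and for $X=ZY$,

$$
\left|\Delta\frac{\langle X\rangle}{\langle Y\rangle}\right|
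\lesssim\frac{\delta+|\Delta\log\langle Y\rangle|}{s}+s
\qquad(0<s\le\Lambda^{-c_0}), \tag{4.4}
$$

where $c_0$ is an absolute constant.

Take $\eta=\pm\min\{1,U/2\}$. For either sign, $e^{-s(H-\eta Z)}$ is admissible by Lemma 4.1. Put

$$
W=e^{-s(\hat H-\eta Z)}=I-s\hat H+s\eta Z+O(s^2).
$$

First, since $s\le T$,

$$
YWe^{s\hat H}P=Ye^{-s(H-\eta Z)}e^{-(T-s)H}P^0\in\mathcal S .
$$

By (4.2),

$$
\Delta\log\bigl(\langle Y\rangle+s\eta\langle YZ\rangle+O(s^2)\bigr)\le\delta .
$$

Second, $e^{-s(H-\eta Z)}YP\in\mathcal S$, so $\Delta\log\langle WY\rangle\le\delta+sG_N\le2\delta$. Since $\hat H\Psi_M=0$, this reads

$$
\Delta\log\bigl(\langle Y\rangle+s\eta\langle ZY\rangle+O(s^2)\bigr)\le2\delta .
$$

Expand the logarithms and use both signs of $\eta$. Since $1/|\eta|\lesssim1$, this proves (4.4).

Taking $Y=I$ and $s=\delta^{1/2}$ gives

$$
|\Delta\langle\nu_x\rangle|+|\Delta\langle\nu_x^2\rangle|+|\Delta\langle a_x^*a_y\rangle|\lesssim\delta^{1/2}\qquad(x\sim y). \tag{4.5}
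$$

**3. Occupation-dependent hopping.** We show that

$$
|\Delta\langle a_x^*a_y\nu_x\rangle|\lesssim\delta^{1/4}\qquad(x\sim y). \tag{4.6}
$$

For $U=\infty$ this operator is zero, so assume $U<\infty$. By (4.3), $\langle\nu_x\rangle_{N+1}-\langle\nu_x\rangle_{N-1}\ge1/n$. Define

$$
\mu=\frac{\langle\nu_x^2\rangle_{N+1}-\langle\nu_x^2\rangle_{N-1}}{2(\langle\nu_x\rangle_{N+1}-\langle\nu_x\rangle_{N-1})},
\qquad R=4nD^2,\qquad Y=I-\frac{(\nu_x-\mu)^2}{R^2}.
$$

Then $|\mu|\le nD^2/2$, and the entries of the diagonal operator $Y$ lie in $[15/16,1]$. The factorization

$$
Y=R^{-2}(R+\mu-\nu_x)(R-\mu+\nu_x)
$$

shows that $Y$ is admissible.

The choice of $\mu$ gives $\langle Y\rangle_{N+1}=\langle Y\rangle_{N-1}$, and (4.5) gives $|\Delta\langle Y\rangle|\lesssim\delta^{1/2}$. So the three numbers $\langle Y\rangle_M$ agree up to $O(\delta^{1/2})$. Applying (4.4) with $s=\delta^{1/4}$ and $Z=a_x^*a_y$, we get

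$$
|\Delta\langle YZ\rangle|+|\Delta\langle ZY\rangle|\lesssim\delta^{1/4}.
$$

Since $Z$ raises $\nu_x$ by one,

$$
ZY-YZ=R^{-2}Z(2\nu_x+1-2\mu).
$$

Together with (4.5), this proves (4.6).

**4. Neighbor correlations.** Define the symmetric matrix $\kappa$ by

$$
\kappa_{xy}=\Delta\langle\nu_x\nu_y\rangle .
$$

For $x\sim y$, apply (4.2) to $I+\delta^{1/2}K_{xy}$. This gives $\Delta\langle K_{xy}\rangle\lesssim\delta^{1/2}$. Every term of $K_{xy}$ other than $2\nu_x\nu_y$ is controlled by (4.5) and (4.6). Hence

$$
\kappa_{xy}\lesssim\delta^{1/4}\quad(x\sim y),\qquad |\kappa_{xx}|\lesssim\delta^{1/2}.
$$

The off-diagonal entries of $B$ are nonpositive, so

$$
-\operatorname{tr}\bigl((B-\gamma I)\kappa\bigr)\lesssim\delta^{1/4}. \tag{4.7}
$$

**5. Second-order conditions.** Let $v$ be a real unit vector orthogonal to $\mathbf 1$, and put $\nu(v)=\sum_xv_x\nu_x$. Both operators $e^{\pm s\nu(v)}$ are admissible. Add the two corresponding inequalities (4.2), and take $s=\delta^{1/4}$. The odd powers of $s$ cancel, leaving

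$$
\Delta\bigl(\langle\nu(v)^2\rangle-\langle\nu(v)\rangle^2\bigr)\lesssim\delta/s^2+s^2\lesssim\delta^{1/2}.
$$

By (4.3), $\langle\nu(v)\rangle_M=O(\delta)$. Therefore

$$
v^T\kappa v\lesssim\delta^{1/2}.
$$

On the other hand, conservation of particle number gives the exact identity

$$
\mathbf 1^T\kappa\mathbf 1=(N+1)^2+(N-1)^2-2N^2=2 .
$$

Evaluate the trace in (4.7) in an orthonormal eigenbasis $v_1=\mathbf 1/\sqrt n,\ v_2,\dots,v_n$ of $B$. The eigenvalues satisfy $\lambda_1=0$ and $\gamma\le\lambda_i\le4d$ for $i\ge2$. Thus

$$
\frac{2\gamma}n=-\operatorname{tr}\bigl((B-\gamma I)\kappa\bigr)+\sum_{i\ge2}(\lambda_i-\gamma)\,v_i^T\kappa v_i\lesssim\delta^{1/4}.
$$

The left side is at least $32/n^3$. This is a contradiction when $C_1$ is a sufficiently large absolute constant. ∎

### 4.3. A bound uniform in the coupling

**Theorem 4.4.** *There is an absolute constant $C$ with the following property. Let $d\ge1$, $L\ge3$, $N\ge1$ and $U\in[0,\infty]$, with $N<n$ if $U=\infty$. Then the Bose–Hubbard Hamiltonian on $\mathbb Z_L^d$ satisfies*

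$$
g_N\ge(nN)^{-C}.
$$

*Proof.* For $U=\infty$, combine Lemma 3.3 and Theorem 4.3. We obtain a number $g=(nN)^{-C_2}$, with $C_2$ absolute, that bounds the hard-core gap from below for every particle number $r$ with $1\le r\le\min\{N,n-1\}$.

For finite $U$, write $H=H_0+UI_0$, where $I_0=\frac12\sum_x\nu_x(\nu_x-1)$. Then $0\preceq H_0\preceq h_0I$ with $h_0=4dN$. Put

$$
U_0=\gamma n/N^2,\qquad U_1=4h_0^2/g+2h_0+2 .
$$

**Case 1: $U\le U_0$.** Since $I_0\succeq0$, the second eigenvalue of $H$ is at least that of $H_0$, which is $\gamma$. The trial vector $(\sum_xz_x)^N$ gives $E_N\le UN(N-1)/(2n)$. Hence $g_N\ge\gamma/2$.

**Case 2: $U_0<U<U_1$.** Here $\Lambda$ is bounded by a fixed power of $nN$. Apply Lemma 3.3 and Theorem 4.3.

**Case 3: $U\ge U_1$.** Write $N=mn+r$ with $0\le r<n$. The minimum $i_0$ of $I_0$ is attained on the subspace $\mathcal K$ spanned by configurations with $r$ sites occupied $m+1$ times and all other sites occupied $m$ times. On $\mathcal K^\perp$ we have $I_0\succeq i_0+1$.

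Let $H_{\mathcal K}$ be the compression of $H_0$ to $\mathcal K$. Up to an additive constant, it is $m+1$ times the hard-core Hamiltonian with $r$ particles. So either $\mathcal K$ is one-dimensional or $H_{\mathcal K}$ has gap at least $g$.

For $Q_1\in\mathcal K$ and $Q_2\in\mathcal K^\perp$,

$$
2|\langle Q_1,H_0Q_2\rangle|\le\frac{2h_0^2}U\|Q_1\|_2^2+\frac U2\|Q_2\|_2^2 .
$$

Consequently

$$
H-Ui_0\succeq\Bigl(H_{\mathcal K}-\frac{2h_0^2}U\Bigr)\oplus\frac U2I .
$$

Also $E_N-Ui_0\le\lambda_{\min}(H_{\mathcal K})\le h_0$. The min–max principle now gives

$$
g_N\ge\min\{g-2h_0^2/U,\ U/2-h_0\}\ge g/2 .
$$

This completes the proof. ∎

### 4.4. Convergence to the ground state

We obtain a many-body counterpart of the global convergence results in [1].

**Corollary 4.5.** *Let $0\le U<\infty$ and $0<\epsilon<1$.*

1. *Let $Q\in\mathcal P_N$ be nonzero with nonnegative coefficients. Then $e^{-\tau H}Q/\|e^{-\tau H}Q\|_2$ is within $\epsilon$ of $\Psi_N$ for all $\tau\ge\tau_0$, where $\tau_0$ is polynomial in $n$, $N$, $\log(2+U)$ and $\log(1/\epsilon)$.*
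2. *Start the Schrödinger evolution from the normalized condensate $(\sum_xz_x)^N$, and raise the coupling linearly from $0$ to $U$. A ramp duration polynomial in $n$, $N$, $U$ and $1/\epsilon$ suffices to end within $\epsilon$ of $\Psi_N$, up to a phase.*

*Proof.* By Lemma 4.2, $\langle\Psi_N,Q\rangle\ge\psi\|Q\|_2$; its proof also applies at $U=0$. The error in part 1 is therefore at most $\psi^{-1}e^{-g_N\tau}$, and Theorem 4.4 applies.

For part 2, we use the adiabatic theorem of [16]. For a linear path of Hamiltonians on $[0,1]$ with simple ground state, derivative of norm $b$ and gap at least $g$, the error after duration $\tau$ is at most an absolute constant times $\tau^{-1}(b/g^2+b^2/g^3)$. Here $b\le UN^2$, and $g\ge(nN)^{-C}$ along the whole path. ∎

## 5. Examples

**Example 5.1.** The constant in Theorem 3.2 is attained at $U=0$ for every $N$. It is also attained by interacting particles. For $d=1$, $L=3$ and $N=2$, the operator $H-4$ at momenta $0$ and $2\pi/3$ is unitarily equivalent to

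$$
\begin{pmatrix}U&-2\sqrt2\\-2\sqrt2&-2\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}U&\sqrt2\\ \sqrt2&1\end{pmatrix},
$$

respectively. Their smallest eigenvalues differ by

$$
\frac32+\sqrt{\frac{(U+2)^2}4+8}-\sqrt{\frac{(U-1)^2}4+2}.
$$

This equals $\gamma=3$ at $U=0$ and $2\sqrt3$ at $U=2$, and it tends to $3$ as $U\to\infty$.

**Example 5.2.** Some homogeneity of $B$ is necessary. On a path with $U=\infty$, the Jordan–Wigner transformation [8] gives $g_N=\lambda_{N+1}(B)-\lambda_N(B)$. Take a symmetric potential with a deep well in the middle and two identical, shallower binding wells at the ends. Then $\lambda_2(B)-\lambda_1(B)$ stays of order one, while $g_2$ is a tunneling splitting and is exponentially small in the length. Thus the $M$-matrix assumption alone, which suffices for global optimality in (1.2), does not give a polynomial many-body gap.

## 6. Concluding Remarks

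We have proved that repulsive bosons on a periodic grid have an inverse-polynomial spectral gap, uniformly in the coupling. For excitations with nonzero momentum the bound is the sharp one-particle constant. Neither proof requires knowledge of the phase of the system.

Two limitations remain. First, we have not optimized the exponent in Theorem 4.4, and the proof gives a large one. We do not know whether translation invariant excitations also cost at least $\gamma$, which would be the full analogue of Aldous' theorem. Second, the proof of Theorem 3.2 uses reflections. The argument for Theorem 4.3 needs only a lower bound for the excitations that break the symmetry, so extending the result to other vertex-transitive graphs depends on finding a substitute for Theorem 3.2.
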